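\documentclass[11pt]{article}
\usepackage{amsthm,amsmath}
\usepackage[round]{natbib}
\newcommand{\fbbf}{\mathrm{BF}^{F}}
\newcommand{\bicbf}{\mathrm{BF}^{\mathrm{BIC}}}
\newcommand{\Mnull}{\mathcal{M}_1}
\newcommand{\Malt}{\mathcal{M}_{A+1}}
\newcommand{\toP}{\stackrel{\mathrm{P}}{\to}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\renewcommand{\theenumi}{\Roman{enumi}}

\title{A short proof of model selection consistency\\
of a Bayes factor for one-way ANOVA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maruyama determined when his closed-form $g$-prior Bayes factor and BIC are
consistent in one-way ANOVA with a growing number of levels, of replications,
or of both. We give a short proof of this theorem that needs no separate
expansions for the different regimes. Both criteria are written in terms of
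one ratio of variance estimates, and one second moment calculation controls
this ratio in every regime and under both models.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper gives a short proof of the consistency theorem of
\citet[Theorem 3.1]{Maruyama-2009} for one-way ANOVA. The data are
\begin{equation*}
 y_{ij}=\mu+\alpha_i+\epsilon_{ij},\qquad i=1,\dots,p,\quad j=1,\dots,r_i,
\end{equation*}
with independent $N(0,\sigma^2)$ errors and unknown $\sigma^2$. Put
$n=\sum_i r_i$ and $\bar r=n/p$, and assume $2\le p<n$. The $p$ level means
are equal under the model $\Mnull$ and are not all equal under $\Malt$. Let
$W_H$ and $W_E$ be the sums of squares between and within levels. The theorem
concerns two Bayes factors of $\Malt$ against $\Mnull$,
\begin{align}
 \fbbf&=\frac{\Gamma(p/2)\,\Gamma(\{n-p\}/2)}{\Gamma(1/2)\,\Gamma(\{n-1\}/2)}
 \left(1+\frac{W_H}{W_E}\right)^{(n-p-1)/2}, \label{eq:FB}\\
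 \bicbf&=n^{-(p-1)/2}\left(1+\frac{W_H}{W_E}\right)^{n/2}. \label{eq:BIC}
\end{align}
The first is Maruyama's fully Bayes factor, and the second comes from the
criterion of \citet{Schwarz-1978}.

Besides the classical case of fixed $p$, there are two regimes of interest:
\begin{quote}
CASE I: \ $p\to\infty$ with $\bar r$ bounded;\qquad
CASE II: \ $p\to\infty$ with $\bar r\to\infty$.
\end{quote}
For known variance, \citet{Stone-1979} found that BIC fails in CASE I, and
\citet{Berger-etal-2003} gave a consistent replacement.
\citet{Moreno-etal-2010} studied BIC and intrinsic Bayes factors in regression
of growing dimension. Maruyama's theorem says that $\fbbf$ is consistent apart
from an explicit region of weak signals in CASE I, and it locates the growth
rate of $p$ at which BIC fails in CASE II.

The proofs known to us go regime by regime. \citet{Maruyama-2009} combines two
expansions of the gamma ratio in \eqref{eq:FB} with four limit statements for
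$W_H/W_E$. \citet{Wang-Sun-2012}, who treat $\fbbf$ but not BIC, have three
scenarios, each with its own expansion and limits. Work on regression models is
divided in the same way \citep{Wang-Sun-2014,Wang-Maruyama-2016,Moreno-etal-2025}.
The two ANOVA proofs also substitute a limit in probability into a power of
order $n$. That step calls for a rate of convergence under $\Mnull$ in CASE II,
and again near the threshold for BIC.

We work instead with the ratio of variance estimates
\begin{equation}\label{eq:S}
 S=\frac{(W_H+W_E)/n}{W_E/(n-p)}.
\end{equation}
This choice removes the regimes from both halves of the argument. First, $S$
absorbs the gamma ratio except for a penalty: for \emph{all} $n$ and $p$,
\begin{equation*}
 2\log\fbbf=(n-p-1)\log S-(p-1)\log\bar r+O(1).
\end{equation*}
Second, $S$ concentrates around a value that does not involve $\bar r$, and
one use of Chebyshev's inequality gives the rate under both models. Thus one
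expansion and one stochastic estimate replace the two and the four above, and
the missing rate comes at no extra cost.

The tools are old. Stirling's formula and chi-square moments appear in the
proofs just cited, and for large $p$ the gamma ratio is written in essentially
our form in part (c) of the proof of Theorem 2 of \citet{Wang-Sun-2012}.
A $g$-prior criterion is expressed through the residual mean square in the
gMDL of \citet{Hansen-Yu-2001}. Passing from a ratio of mean squares to their
difference is a standard device for ANOVA with many levels; see
\citet{Akritas-Papadatos-2004}. What we add is the uniform form of the two
estimates and the deduction of the whole theorem from them.

Section \ref{sec:BF} expresses both Bayes factors through $S$. Section
\ref{sec:consistency} states the consistency theorem and makes its implicit
conditions precise. The proofs are in the Appendix. We do not discuss the
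extension to two-way ANOVA.

\section{The Bayes factors for one-way ANOVA}
\label{sec:BF}

\subsection{Sums of squares}
Write $\bar y_{i\cdot}$ for the level means and $\bar y_{\cdot\cdot}$ for the
grand mean of the data, so that
\begin{equation*}
 W_H=\sum_i r_i(\bar y_{i\cdot}-\bar y_{\cdot\cdot})^2,\qquad
 W_E=\sum_{ij}(y_{ij}-\bar y_{i\cdot})^2 .
\end{equation*}
The error degrees of freedom and the strength of the signal are
\begin{equation*}
 d=n-p,\qquad
 c_A=\frac{1}{n\sigma^2}\sum_{ij}
 \bigl(E[y_{ij}]-E[\bar y_{\cdot\cdot}]\bigr)^2 ,
\end{equation*}
and $c_A=0$ exactly when $\Mnull$ holds. By classical normal theory,
$W_H/\sigma^2$ and $W_E/\sigma^2$ are independent, the first is $\chi^2_{p-1}$
with noncentrality $nc_A$, and the second is $\chi^2_d$. Since only $W_H/W_E$
matters, we take $\sigma^2=1$ in all calculations. Then
\begin{equation}\label{eq:moments}
\begin{aligned}
 E[W_H]&=p-1+nc_A, &\qquad \mathrm{Var}[W_H]&=2(p-1)+4nc_A,\\
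 E[W_E]&=d, & \mathrm{Var}[W_E]&=2d.
\end{aligned}
\end{equation}

\subsection{A uniform form of the Bayes factors}
Formula \eqref{eq:FB} arises from the $g$-prior of \citet{Zellner-1986}, mixed
over the density proportional to $g^{(d-3)/2}(1+g)^{-d/2}$ as in
\citet{Maruyama-George-2011}. Consistency is a property of the statistics
\eqref{eq:FB} and \eqref{eq:BIC} themselves, so we take these formulas as
definitions. The next result involves no limit and no probability.

\begin{thm}\label{thm:form}
For all $2\le p<n$, with $S$ as in \eqref{eq:S},
\begin{align}
 2\log\fbbf&=(d-1)\log S-(p-1)\log\bar r+R, \label{eq:FB-S}\\
 \frac{2}{p}\log\bicbf&=\bar r\log S-\Bigl(1-\frac1p\Bigr)\log d+t,
 \label{eq:BIC-S}
\end{align}
where $R$ and $t$ are non-random, $|R|<2$, and
\begin{equation*}
 t=\frac{d+1}{p}\log\Bigl(1+\frac pd\Bigr)\in(0,2].
\end{equation*}
\end{thm}
\begin{proof}
The calculation is in Appendix \ref{app:A}.
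\end{proof}

\section{Model selection consistency}
\label{sec:consistency}
A Bayes factor is \emph{consistent} under $\Mnull$ if it tends to $0$ in
probability, and under $\Malt$ if it tends to $\infty$ in probability. Every
inconsistency below holds in the strong sense that the Bayes factor tends to
$0$ in probability although $\Malt$ is true.

Limits are taken along any sequence of designs, balanced or not, with
$d\to\infty$. Under $\Malt$ we assume that $c_A$ has a finite limit
$\tilde c_A$, which is positive in the parts where $\bar r\to\infty$. Put
\begin{equation*}
 h(r)=r^{1/(r-1)}-1,\qquad p_*=\frac{e(1+c_A)^{\bar r}}{\bar r}.
\end{equation*}

\begin{thm}[\citealp{Maruyama-2009}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item Let $p$ be fixed and $\bar r\to\infty$. Then both $\fbbf$ and $\bicbf$
 are consistent under each of the two models.
\item Let $p\to\infty$.
 \begin{enumerate}
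 \item Under $\Mnull$, both $\fbbf$ and $\bicbf$ are consistent.
 \item Under $\Malt$ with $\bar r>1$ fixed,
  \begin{enumerate}
  \item $\fbbf$ is consistent if $\tilde c_A>h(\bar r)$ and inconsistent if
   $\tilde c_A<h(\bar r)$;
  \item $\bicbf$ is inconsistent for every $\tilde c_A$.
  \end{enumerate}
 \item Under $\Malt$ with $\bar r\to\infty$,
  \begin{enumerate}
  \item $\fbbf$ is consistent however fast $p$ grows;
  \item $\bicbf$ is consistent if $\limsup p/p_*<1$ and inconsistent if
   $\liminf p/p_*>1$.
  \end{enumerate}
 \end{enumerate}
\end{enumerate}
\end{thm}
\begin{proof}
The argument is in Appendix \ref{app:B}.
\end{proof}

\begin{remark}\label{rem:statement}
The original statement leaves three points implicit.
\begin{enumerate}
\item
The condition $d\to\infty$ is automatic when $\bar r>1$ is fixed or
$\bar r\to\infty$, so it only matters in II(a). There it cannot be dropped.
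If $d$ is fixed and $p\to\infty$ under $\Mnull$, then $S$ converges in law to
$d/\chi^2_d$ and $0\le(p-1)\log\bar r\le d$. Hence $\log\fbbf=O_P(1)$ by
\eqref{eq:FB-S}.
\item
Consistency under $\Malt$ requires some lower bound on the signal. If
$nc_A\to0$, the law of the data approaches $\Mnull$ in total variation, and no
criterion is consistent under both models.
\item
The original form of II(c)ii asks that $p$ grow ``slower (faster)'' than
$\tilde p_*=e(1+\tilde c_A)^{\bar r}/\bar r$, with the limit $\tilde c_A$ in
place of $c_A$. Since
\begin{equation*}
 \log(p_*/\tilde p_*)=O(\bar r\,|c_A-\tilde c_A|)=o(\log\tilde p_*),
\end{equation*}
our statement yields that one, with no further assumption, when growth is
compared through $\log p/\log\tilde p_*$. It yields the finer comparison
through $p/\tilde p_*$, including the constant $e$, when
$\bar r(c_A-\tilde c_A)\to0$, for instance when $c_A$ is constant. With no rate
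for $c_A$ the finer comparison is false. Take a balanced design with
$\bar r\ge9$, $1+c_A=2e^{-2/\sqrt{\bar r}}$ and
$p=\lfloor 2^{\bar r}e^{-\sqrt{\bar r}}\rfloor$. Then $p/\tilde p_*\to0$, but
$p/p_*\to\infty$ and BIC is inconsistent. This is why we state the threshold
with $c_A$.
\end{enumerate}
\end{remark}

\appendix
\section{Proof of Theorem \ref{thm:form}}
\label{app:A}
Stirling's formula \citep[6.1.38]{Abramowitz-Stegun-1964} states that, for
every $x>0$,
\begin{equation*}
 2\log\Gamma(x/2)=(x-1)\log x-x\log(2e)+\log(4\pi)+\delta(x),
 \qquad 0<\delta(x)<\frac{1}{3x}.
\end{equation*}
Add this at $x=p,\,d$ and subtract it at $x=1,\,n-1$. The linear and constant
terms cancel because $p+d=1+(n-1)$. So twice the logarithm of the gamma ratio
in \eqref{eq:FB} is within $2/3$ of
\begin{equation*}
 (p-1)\log\frac pn+(d-1)\log\frac dn+(n-2)\log\frac{n}{n-1},
\end{equation*}
and the last term lies in $(0,1)$. As $1+W_H/W_E=nS/d$, this is
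\eqref{eq:FB-S}. The same substitution in \eqref{eq:BIC} gives
\begin{equation*}
 2\log\bicbf=n\log S-(p-1)\log d+(d+1)\log(n/d),
\end{equation*}
which is \eqref{eq:BIC-S}. Finally $0<t\le(d+1)/d\le2$. \qed

\section{Proof of Theorem \ref{thm:main}}
\label{app:B}
\begin{center}
{\bfseries preparation: concentration of $S$}
\end{center}
Let $\lambda=p+nc_A$, so that $\lambda+d=n(1+c_A)$. Then
\begin{equation*}
 \frac{S}{1+c_A}-1=\frac{W_H-\lambda W_E/d}{\lambda+d}\cdot\frac{d}{W_E}.
\end{equation*}
By \eqref{eq:moments} and independence, $d/W_E\toP1$ and
\begin{equation*}
 E\bigl[(W_H-\lambda W_E/d)^2\bigr]
 =1+2(p-1)+4nc_A+\frac{2\lambda^2}{d}\le\frac{4\lambda(\lambda+d)}{d}.
\end{equation*}
Chebyshev's inequality gives $S/(1+c_A)=1+O_P(\sqrt{w/d})$, where
$w=\lambda/(\lambda+d)\le1$. The error tends to zero, so in every regime and
under both models
\begin{equation}\label{eq:logS}
 \log S=\log(1+c_A)+O_P\bigl(\sqrt{w/d}\bigr).
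\end{equation}

\begin{center}
{\bfseries main part}
\end{center}
Since $(1-1/p)\log d\to\infty$, formula \eqref{eq:BIC-S} shows that
\begin{equation}\label{eq:BIC-zero}
 \bicbf\toP0\quad\text{whenever}\quad \bar r\log S=O_P(1).
\end{equation}

\medskip\noindent
\emph{Both Bayes factors under $\Mnull$.}
Here $c_A=0$ and $w=p/n$, so \eqref{eq:logS} gives
\begin{equation*}
 \bar r\log S=O_P\bigl(\sqrt{1/p+1/d}\bigr),\qquad
 (d-1)\log S=O_P\bigl(\sqrt{pd/n}\bigr).
\end{equation*}
The first bound and \eqref{eq:BIC-zero} settle BIC. Let $L=(p-1)\log\bar r$.
From $\log\bar r\ge1-1/\bar r=d/n$ and $\bar r^{\,p}=(1+d/p)^p\ge1+d$ we get
\begin{equation*}
 2L\ge p\log\bar r\ge\max\{pd/n,\ \log(1+d)\}.
\end{equation*}
Hence $L\to\infty$, and \eqref{eq:FB-S} reads
$2\log\fbbf=-L+O_P(\sqrt L)\toP-\infty$. This proves II(a), and I under
$\Mnull$.

\medskip\noindent
\emph{$\fbbf$ under $\Malt$.}
Divide \eqref{eq:FB-S} by $d=p(\bar r-1)$ and use \eqref{eq:logS}:
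\begin{equation*}
 \frac2d\log\fbbf
 =\log(1+\tilde c_A)-\Bigl(1-\frac1p\Bigr)\log\{1+h(\bar r)\}+o_P(1).
\end{equation*}
If $\bar r\to\infty$, then $h(\bar r)\to0$ and the limit is positive, whatever
$p$ does. If $\bar r$ is fixed and $p\to\infty$, the limit has the sign of
$\tilde c_A-h(\bar r)$. This proves II(b)i, II(c)i, and I for $\fbbf$.

\medskip\noindent
\emph{$\bicbf$ under $\Malt$.}
For fixed $\bar r$, \eqref{eq:logS} and \eqref{eq:BIC-zero} give II(b)ii. Now
let $\bar r\to\infty$ and put
\begin{equation*}
 \Delta=\log(p_*/p)=\bar r\log(1+c_A)+1-\log n.
\end{equation*}
We have $d/n\to1$, $t\to1$ and $(\log d)/p\le\sqrt n/p=\bar r/\sqrt n$. So
\eqref{eq:BIC-S} and \eqref{eq:logS} give
\begin{equation*}
 \frac2p\log\bicbf=\Delta+o(1)+O_P\bigl(\bar r/\sqrt n\bigr)
 =\Delta+o_P(1+|\Delta|).
\end{equation*}
The last step uses $\bar r=O(|\Delta|+\log n)$, which follows from the
definition of $\Delta$ and $\tilde c_A>0$. Therefore
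$2\log\bicbf=p\Delta\{1+o_P(1)\}$ whenever $\liminf|\Delta|>0$. For
$p\to\infty$ this is II(c)ii. For fixed $p$ we have $\Delta\to\infty$, which
completes I. \qed

\end{document}
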